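# Approximation Schemes for Learning Mixtures of Independent Approval Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood learning of mixtures of independent approval models (IAMs). Faliszewski et al. showed that a single $t$-parameter IAM can be learned in polynomial time. We extend their theorem to every fixed number of components: a deterministic polynomial-time algorithm approximates the optimal negative log-likelihood within a factor of $1+\varepsilon$, for every election and every $t$. For full IAMs we also find a mixture whose Kullback–Leibler divergence from the election is at most $1+\varepsilon$ times the optimum, plus $\varepsilon$. Already for two components, exact learning is NP-hard, and neither scheme can be made fully polynomial unless P = NP.

## 1 Introduction

This paper asks how well one can fit a mixture of simple probabilistic models to an arbitrary approval election in polynomial time. In the independent approval model (IAM), each candidate has an approval probability and all approvals are independent. A $t$-parameter IAM uses at most $t$ distinct probabilities, and a full IAM is unrestricted. The cases $t=1$ and $t=2$ are impartial culture and the resampling model.

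Faliszewski et al. [1, Theorem 4.9] proved that, given an election and $t$, a maximum likelihood $t$-parameter IAM can be found in polynomial time. Their experiments show that real elections usually need a mixture of a few IAMs. For mixtures they use expectation maximization and Bayesian sampling, with no bound on the distance from the optimum.

We provide such bounds. Let the number $K$ of components and $\varepsilon>0$ be fixed.

1. Given an election and $t$, we find in polynomial time a mixture of $K$ $t$-parameter IAMs whose negative log-likelihood is within a factor of $1+\varepsilon$ of the optimum (Theorem 4.1).
2. For full IAMs, we find in polynomial time a mixture of $K$ components whose divergence from the election is at most $(1+\varepsilon)\Delta^*+\varepsilon$, where $\Delta^*$ is the least possible divergence (Theorem 4.6).
3. For $K=2$ and each $t\ge2$, it is NP-hard to approximate the optimal log-likelihood within an additive constant per vote (Theorem 4.9). So the term $\varepsilon\Delta^*$ cannot be replaced by a constant.

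We assume nothing about the origin of the votes, the separation or weights of the components, or the distance of the probabilities from $0$ and $1$.

The two algorithms have different strengths. The first covers every model class of [1]. The second matters because the negative log-likelihood per vote is the divergence plus the entropy of the election, and no model affects the entropy. In a large election that a mixture describes well, an $\varepsilon$ fraction of the entropy can exceed the entire benefit of having several components. The error in our second result does not involve the entropy.

**Related Work.** Learning a single $t$-parameter IAM is a one-dimensional Bregman clustering problem, for which Grønlund et al. [2] give fast exact algorithms. Mixtures of a fixed number of full IAMs can be learned in polynomial time if the data are sampled from such a mixture [3]. On arbitrary data the problem is a form of Kullback–Leibler (KL) tensor factorization, where Huang and Sidiropoulos [4] solve rank one and give an iterative method for higher ranks. Foroughmand-Araabi and Goliaei [5] give an approximation scheme for likelihood on Cavender–Farris–Neyman trees. On a star, that model is an even mixture of two complementary IAMs.

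Clustering, where each voter belongs to one component, is better understood. There are approximation schemes for the Hamming distance [6] and for KL divergence with probabilities bounded away from zero [7]. Logarithmic and polylogarithmic ratios are known without that bound [8, 9]. These results do not concern the mixture likelihood or the $t$-parameter constraint. We are not aware of a published approximation scheme for mixtures of $t$-parameter IAMs.

We borrow several techniques. Sampling one cluster at a time, while setting aside points that are already well served, comes from [10] and [7]. We also use the filtering method of Lin and Vitter [11], a geometric grid similar to that of [5], and the standard analysis of projected gradient steps [12]. Comparing a distribution with product measures through its conditional marginals is a familiar device (see, e.g., [13]). Our hardness proof passes from clustering to likelihood, as Tosh and Dasgupta [14] do for Gaussians.

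## 2 Preliminaries

Logarithms are natural, $h$ is the binary entropy function, and $0\ln0=0\cdot\infty=0$. For a nonnegative measure $\nu$ on a finite set, we write $\nu[f]=\sum_x\nu(x)f(x)$, and $\nu_B$ is the restriction of $\nu$ to $B$.

**Elections.** The candidate set is $[m]=\{1,\dots,m\}$, and $V$ is a set of $n$ voters. Voter $v$ casts a vote $x^v\in\{0,1\}^m$. Let $\mu(x)$ be the fraction of voters who cast $x$, and let $H(\mu)$ be the entropy of $\mu$.

**Probabilistic Models of Elections.** The *loss* and the *divergence* of a distribution $D$ over votes are
$$L(D)=-\sum_{v\in V}\ln D(x^v),\qquad \Delta(D)=\mathrm{KL}(\mu\|D)=\mu[\ln(\mu/D)].$$
Thus $L(D)=n(H(\mu)+\Delta(D))$, and minimizing either quantity maximizes the likelihood.

**Mixture Models.** A mixture is a convex combination $\sum_k\alpha_kD_k$. We use Gibbs' variational formula: for positive $\alpha_k$,
$$-\ln\sum_k\alpha_ke^{-\ell_k}=\min_z\sum_kz_k\Big(\ln\frac{z_k}{\alpha_k}+\ell_k\Big).\tag{1}$$
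The minimum is over probability vectors and is attained at $z_k\propto\alpha_ke^{-\ell_k}$.

**Algorithms.** Constants may depend on $K$ and $\varepsilon$. To *guess* an object means to try polynomially many options and keep the best final mixture.

**Remark 2.1.** We describe the algorithms as if elementary functions were evaluated exactly, but finite precision suffices. Likelihoods of rational models can be compared exactly, and our one convex program is solved approximately. The tests that define the sets $S$ and $B$ below may err when their two sides are within a factor of two, which only changes constants.

## 3 Independent Approval Model

An IAM is a vector $p\in[0,1]^m$. Let $\ell(\lambda,1)=-\ln\lambda$, $\ell(\lambda,0)=-\ln(1-\lambda)$, and $\ell(p,x)=\sum_j\ell(p_j,x_j)$. The model generates $x$ with probability $P_p(x)=e^{-\ell(p,x)}$.

For a distribution $Q$ over votes, let $\mathrm{opt}(Q)$ be the least value of $Q[\ell(p,\cdot)]$ over $t$-parameter IAMs. The best common probability for a set of candidates is their average approval frequency (cf. [1, Proposition 4.2]). Hence an optimal $p^\circ$ satisfies
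$$\mathrm{opt}(Q)=\sum_jh(p^\circ_j).\tag{2}$$

In the rest of this section and in Section 4.2, we write IAMs and votes as vectors in $\mathbb R^{2m}$, with entries $p_j$ and $1-p_j$ for candidate $j$. Let $\langle\nu\rangle=\sum_x\nu(x)x$. For nonnegative vectors, define
$$\mathrm{kl}(u\|p)=\sum_i\Big(u_i\ln\frac{u_i}{p_i}-u_i+p_i\Big),\qquad \mathrm{hel}(u,p)=\sum_i(\sqrt{u_i}-\sqrt{p_i})^2.$$
Both are jointly convex and homogeneous of degree one, and hence subadditive. Moreover, $\mathrm{hel}\le\mathrm{kl}$ entry by entry, and $\sqrt{\mathrm{hel}}$ is a metric. Nonnegativity of $\mathrm{kl}(u\|\rho y)$ gives, for scalars,
$$u\ln\rho\le\mathrm{kl}(u\|y)+y(\rho-1).\tag{3}$$
For a vector $y$ that vanishes wherever $r$ does, let $\|y\|_r^2=\sum_{i:r_i>0}y_i^2/r_i$. We abbreviate $\mathrm{KL}(Q\|P_p)$ to $\mathrm{KL}(Q\|p)$.

For $x$ in the support of $Q$, the *forecast* $u^Q(x)$ is the IAM that approves candidate $j$ with probability $Q(X_j=1\mid X_1=x_1,\dots,X_{j-1}=x_{j-1})$.

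**Proposition 3.1.** *Let $Q,Q'$ be distributions over votes, with $Q'$ positive on the support of $Q$. Let $q=\langle Q\rangle$, and let $p,r$ be IAMs.*

- *(a) $Q[u^Q]=q$ and $\mathrm{KL}(Q\|Q')=Q[\mathrm{kl}(u^Q\|u^{Q'})]$.*
- *(b) $\mathrm{KL}(Q\|p)=Q[\mathrm{kl}(u^Q\|p)]=\mathrm{KL}(Q\|q)+\mathrm{kl}(q\|p)$.*
- *(c) If $p$ vanishes wherever $r$ does, then $\mathrm{KL}(Q\|r)\le2\,\mathrm{KL}(Q\|p)+\|p-r\|_r^2$.*
- *(d) If $\omega>0$ and $\omega Q\le\mu$, then $\omega\,Q[\mathrm{hel}(u^Q,u^\mu)]\le1$.*

*Proof.* Parts (a) and (b) follow from the tower rule, the chain rule, and the linearity of $\ln P_p(x)$ in $x$. For (c), we may assume that $\mathrm{KL}(Q\|p)$ is finite. By (3),
$$\mathrm{KL}(Q\|r)-\mathrm{KL}(Q\|p)=\sum_iq_i\ln\frac{p_i}{r_i}\le\mathrm{kl}(q\|p)+\sum_ip_i\Big(\frac{p_i}{r_i}-1\Big).$$
The last sum equals $\|p-r\|_r^2$, and $\mathrm{kl}(q\|p)\le\mathrm{KL}(Q\|p)$ by (b). For (d), use (a) and $\omega\,\mathrm{KL}(Q\|\mu)\le\omega\ln(1/\omega)\le1$. ∎

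## 4 Learning Algorithms

### 4.1 Mixtures of $t$-Parameter IAMs

Let $L^*$ be the least loss of a mixture of $K$ $t$-parameter IAMs. Each component has its own partition of the candidates and its own probabilities.

**Theorem 4.1.** *For every fixed $K$ and $\varepsilon>0$, there is a deterministic polynomial-time algorithm that, given an election and $t\in[m]$, finds a mixture $D$ of $K$ $t$-parameter IAMs with $L(D)\le(1+\varepsilon)L^*$.*

The difficulty lies in probabilities close to $0$ or $1$. A small sample does not determine them, yet they may account for most of the loss. We cannot smooth them individually, as only $t$ values are available. We therefore use samples to decide which probabilities are extreme, and then choose their values by a convex program.

#### 4.1.1 Templates

It suffices to obtain the ratio $1+O(K\varepsilon)$ for rational $\varepsilon\le1/(34K)$. Put
$$\delta=\varepsilon^2/K,\qquad M=(1+1/\delta)^K,\qquad \beta=3^{-\lceil20M/\varepsilon\rceil},\qquad\xi=\beta/(nm).$$
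The *levels* are $1/2$, the numbers $\xi(1+\varepsilon)^i<1/2$ for $i\ge0$, and one minus each of these numbers. There are $O(\log(2nm))$ levels, and hence polynomially many sets of levels. Every level $\lambda$ satisfies $\ell(\lambda,a)\le\ell_{\max}:=\ln(1/\xi)$ for $a\in\{0,1\}$.

Let $\bar p$ be obtained from an IAM $p$ by rounding each entry towards $1/2$ to a level. For $\lambda\le1/2$ we have $\lambda\le\bar\lambda\le(1+\varepsilon)\lambda+\xi$. The slope of $\ell(\cdot,0)$ on $[0,1/2]$ lies between $1$ and $2$, so
$$\ell(\bar p,x)\le(1+2\varepsilon)\ell(p,x)+2\beta/n.\tag{4}$$

A level is *low* if it is below $\beta$, *high* if it is above $1-\beta$, and *middle* otherwise. The low levels form one *group*, the high levels form another, and each middle level is a group by itself.

**Definition 4.2.** A *template* $T$ consists of a set $\Lambda$ of at most $t$ levels, a number $r>0$, and, for each candidate, a group that meets $\Lambda$. We call candidates low, high or middle accordingly. Low and high candidates are *extreme*.

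A *filling* $p$ gives each candidate a level of $\Lambda$ from its group. Its *rent* is the sum of $\min(p_j,1-p_j)$ over the extreme candidates. Candidate $j$ is a *surprise* in $x$ if $j$ is low and $x_j=1$, or $j$ is high and $x_j=0$. We put
$$\ell_T(p,x)=2Mr+\sum_{j\text{ middle or a surprise in }x}\ell(p_j,x_j).$$

In other words, we pay a flat fee of $2Mr$ for all unsurprising decisions on extreme candidates. Every filling is a $t$-parameter IAM, and two properties follow directly.

- **(T1)** We have $\ell_T(p,x)\le\ell(p,x)+2Mr$. If the rent is at most $Mr$, then $\ell(p,x)\le\ell_T(p,x)$.
- **(T2)** We can *merge* two fillings by taking, for each candidate, the level closer to $1/2$. The new rent is at most the sum of the two rents. For every $x$, the new value of $\ell_T$ is at most each of the old ones.

#### 4.1.2 Finding a Template

**Lemma 4.3.** *Let $c\ge1$ be a constant. Given a list of $R$ votes, we can compute in time polynomial in $n,m,R$ a set of templates with the following property. For every distribution $Q$ on the list that gives each entry probability at most $c/R$, some template $T$ in the set has a filling $p$ of rent at most $r$ with*
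$$Q[\ell_T(p,\cdot)]\le\mathrm{opt}(Q)+6\varepsilon\,(\mathrm{opt}(Q)+1/n).$$

*Proof.* Put $o=\mathrm{opt}(Q)+1/n$. Let $p^\circ$ be optimal for $Q$, let $\bar p$ be its rounding, and guess the set $\Lambda$ of levels of $\bar p$.

Consider the following experiment. Let $s=\lceil2000c\,\ell_{\max}/(\varepsilon^2\beta)\rceil$ and $\sigma=2c/s$, so that $\sigma\ell_{\max}/\beta\le\varepsilon^2/1000$. Let $P$ be the least prime that is at least $\max(s,R)$. Draw $g,g'$ independently and uniformly modulo $P$, and let $I_l=1+((g+lg')\bmod P)\bmod R$ for $l\in[s]$. These indices are pairwise independent, and each takes value $i$ with probability $\pi_i\ge1/(2R)$. Using independent coins, *accept* $l$ with probability $Q(I_l)/(2c\pi_{I_l})\le1$.

Let $\hat Q$ put mass $\sigma$ on entry $I_l$ for each accepted $l$. For every function $f$,
$$\mathbb E\,\hat Q[f]=Q[f],\qquad\operatorname{Var}\hat Q[f]\le\sigma\,Q[f^2].\tag{5}$$
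There are at most $P^22^s$ outcomes, and $s=O(\log(2nm))$. So we can guess the outcome without knowing $Q$.

Let $\hat p_j$ minimize $\hat Q[\ell(\lambda,x_j)]$ over $\lambda\in\Lambda$. The template assigns to $j$ the group of $\hat p_j$. Define a filling by $p_j=\bar p_j$ if $\bar p_j$ lies in this group, and $p_j=\hat p_j$ otherwise. Write $y_j=Q[\ell(\bar p_j,x_j)]$ and $y'_j=Q[\ell(p_j,x_j)]$. Let $\mathcal E$ be the event that $\hat Q$ has total mass at least $3/4$. By Chebyshev's inequality, $\mathbb P(\mathcal E)\ge1-16\sigma\ge1/2$. We prove the following claim below.

**Claim 4.4.** *For each $j$, $\mathbb E[(y'_j-y_j)_+\mathbf 1_{\mathcal E}]\le\varepsilon y_j$.*

By the claim, some outcome has $\sum_jy'_j\le(1+2\varepsilon)\sum_jy_j$. By (4), both sums are then at most $\mathrm{opt}(Q)+5\varepsilon o\le1.5\,o$.

Next we bound the rent. We have $h(\lambda)\ge\min(\lambda,1-\lambda,\beta)\ln(1/\beta)$ for every $\lambda$. So (2) gives
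$$\sum_j\min(\bar p_j,1-\bar p_j,\beta)\le\frac{(1+\varepsilon)\mathrm{opt}(Q)}{\ln(1/\beta)}+m\xi\le\frac{2o}{\ln(1/\beta)}.$$
An extreme candidate contributes at most its term of this sum to the rent of $p$, unless one of $\bar p_j,p_j$ is low and the other is high. In that case $y_j+y'_j\ge\ln(1/\beta)$, so there are at most $3o/\ln(1/\beta)$ such candidates. The rent is therefore at most $5o/\ln(1/\beta)$.

As $1/n\le o\le m+1$, we can guess a power of two $r$ between this bound and twice this bound. Then $2Mr\le\varepsilon o$, and (T1) gives the lemma.

It remains to prove Claim 4.4. Fix $j$ and drop it from $y_j,y'_j$. Let $q(a)$ and $\hat q(a)$ be the masses of $\{x_j=a\}$ under $Q$ and $\hat Q$, and let $Y=\hat Q[\ell(\bar p_j,x_j)]$.

*Case 1: $y\ge\beta/6$.* Define $e\ge0$ by $e^2=\ell_{\max}\sum_a(\sqrt{q(a)}-\sqrt{\hat q(a)})^2$. By (5), $\mathbb Ee^2\le2\sigma\ell_{\max}$. For each level $\lambda$, the triangle inequality shows that the square roots of $Q[\ell(\lambda,x_j)]$ and $\hat Q[\ell(\lambda,x_j)]$ differ by at most $e$. The choice of $\hat p_j$ thus gives $\sqrt{y'}\le\sqrt y+2e$, and
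$$\mathbb E(y'-y)_+\le4\sqrt{2\sigma\ell_{\max}y}+8\sigma\ell_{\max}\le\varepsilon y.$$

*Case 2: $y<\beta/6$.* A middle level has loss at least $\beta$ on both outcomes, so $\bar p_j$ is low or high. By symmetry, let it be low. Then $q(1)\le y\le1/4$.

Suppose that $\mathcal E$ holds and $p_j\ne\bar p_j$. Then $p_j=\hat p_j$ is middle or high, so $\ell(\bar p_j,a)+\ell(\hat p_j,a)\ge\beta$ for both $a$. By the choice of $\hat p_j$, we get $2Y\ge3\beta/4$. Hence $Y-y\ge Y/2\ge\beta/6$. Also, $y'-y\le\ell(\hat p_j,0)$, because $\hat p_j>\bar p_j$.

If $\hat q(1)\le1/2$, then $\hat q(0)\ge1/4$, so $\ell(\hat p_j,0)\le4Y\le48(Y-y)^2/\beta$. Otherwise, $\ell(\hat p_j,0)\le16\ell_{\max}(\hat q(1)-q(1))^2$. By (5), the expectation in the claim is at most $48\sigma\ell_{\max}y/\beta+16\sigma\ell_{\max}y\le\varepsilon y$. ∎

#### 4.1.3 Filling the Templates

**Lemma 4.5.** *Suppose we are given templates $T_1,\dots,T_i$ with $0\le i\le K$, budgets $\rho_k$, a set $W$ of voters, and weights $\alpha_0\ge0$ and $\alpha_1,\dots,\alpha_i>0$ whose sum lies in $(0,1]$. For fillings $p=(p^1,\dots,p^i)$, let*
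$$F(p)=-\sum_{v\in W}\ln\Big(\alpha_0+\sum_{k=1}^i\alpha_ke^{-\ell_{T_k}(p^k,x^v)}\Big).$$
*Let $F^*$ be the minimum of $F$ over fillings with rents at most $\rho_k$, and assume that such fillings exist. In polynomial time we can find fillings with rents at most $\rho_k/\delta$ and value at most $(1+5\varepsilon)F^*+\varepsilon$.*

*Proof.* If $\alpha_0>0$, treat it as a component with loss zero and no extreme candidates. We use three kinds of nonnegative variables:

- For each extreme candidate $j$ of $T_k$, a probability vector $(y_{kj\lambda})_\lambda$ over its allowed levels. We require $\sum_{j,\lambda}y_{kj\lambda}\min(\lambda,1-\lambda)\le\rho_k$.
- For each voter $v$, a probability vector $(z_{vk})_k$.
- For each surprise $j$ in $x^v$ under $T_k$, numbers $f_{vkj\lambda}\le y_{kj\lambda}$ with $\sum_\lambda f_{vkj\lambda}=z_{vk}$.

Let $b_{vk}$ be the fee of $T_k$ plus the loss of $x^v$ on its middle candidates. We minimize $\sum_vF_v$, where
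$$F_v=\sum_k\Big(z_{vk}\ln\frac{z_{vk}}{\alpha_k}+C_{vk}\Big),\qquad C_{vk}=z_{vk}b_{vk}+\sum_{j,\lambda}f_{vkj\lambda}\,\ell(\lambda,x^v_j).$$
Taking integral $y$ and using (1) shows that the minimum is at most $F^*$. Replacing $z\ln z$ by a piecewise linear interpolation with polynomially many pieces gives a linear program. So we can find a feasible point of value at most $F^*+\varepsilon/2$.

For each $k$ and extreme $j$, scan the allowed levels starting from the one closest to $1/2$. Let $p^k_j$ be the first level at which the accumulated $y$-mass reaches $\delta$. The rent of $p^k$ is then at most $\rho_k/\delta$. For each surprise, at least $z_{vk}-\delta$ of the $f$-mass lies on levels whose loss is at least that of $p^k_j$.

Fix $v$, drop it from $z_{vk},C_{vk}$, and write $\ell_k=\ell_{T_k}(p^k,x^v)$. Let $A$ contain those $k$ for which $z_k<\varepsilon/K$ and $x^v$ has a surprise under $T_k$. Put $d=\sum_{k\in A}z_k\le\varepsilon$. As $\delta=\varepsilon^2/K$, we have
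$$z_k\ell_k\le C_k/(1-\varepsilon)\quad(k\notin A),\qquad C_k\ge z_k\ln(1/\beta)\quad(k\in A).$$
The numbers $\psi_k=z_k\ln(z_k/\alpha_k)-z_k+\alpha_k$ are nonnegative, and $\sum_k(\psi_k+C_k)\le F_v$. In particular, $d\le F_v/\ln(1/\beta)\le\varepsilon F_v$.

For $k\in A$, minimizing over $z_k$ gives $\psi_k+C_k\ge(1-\beta)\alpha_k$ and $z_k\ln(z_k/\alpha_k)+C_k\ge-\beta\alpha_k$. So the terms of $F_v$ indexed by $A$ sum to at least $-2\beta F_v$.

Now apply (1) to the vector that equals $z_k/(1-d)$ outside $A$ and zero on $A$:
$$-\ln\sum_k\alpha_ke^{-\ell_k}\le\frac{1+2\beta+\varepsilon/(1-\varepsilon)}{1-\varepsilon}\,F_v+2d\le(1+5\varepsilon)F_v.$$
Summing over $v$ completes the proof. ∎

#### 4.1.4 Learning All Components

A component of tiny weight is invisible to a uniform sample. We therefore use Lemma 4.5 to set aside the voters who are well served by the templates already found.

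*Proof of Theorem 4.1.* If all votes are equal, then one component is optimal, and we use the single-component algorithm of [1]. Otherwise, let $x^\circ$ be a most frequent vote, and let $U$ contain the voters who cast other votes. Then
$$L^*\ge nH(\mu)\ge-n\ln\mu(x^\circ)\ge|U|\ge1.$$
As $L^*\le nm$, we can guess $\hat L\in[L^*,2L^*]$.

Take an optimal mixture with weights $\alpha_k^*$. We may assume that each component gives positive probability to some cast vote, since any other component can be replaced by the uniform IAM. Guess positive multiples $\alpha_k$ of $1/\lceil Kn/\varepsilon\rceil$ that sum to one and satisfy $\alpha_k\ge(1-\varepsilon/n)\alpha^*_k$. Using these weights adds at most $2\varepsilon L^*$ to the loss.

We proceed in $K$ rounds. After $i$ rounds we know templates $T_1,\dots,T_i$, with numbers $r_1,\dots,r_i$. We maintain that there is a *witness* $p^1,\dots,p^K$, unknown to the algorithm, with the following properties:

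- For $k\le i$, $p^k$ is a filling of $T_k$ with rent at most $(1+1/\delta)^{i-1}r_k$. We put $\ell_k(v)=\ell_{T_k}(p^k,x^v)$.
- For $k>i$, $p^k$ is the original component. We put $\ell_k(v)=\ell(p^k,x^v)$.
- With $d(v)=\sum_k\alpha_ke^{-\ell_k(v)}\le1$, the *value* $-\sum_v\ln d(v)$ is at most $(1+2\varepsilon+32i\varepsilon)L^*\le2L^*$.

This holds for $i=0$. Suppose it holds for some $i<K$, and let $\gamma_k(v)=\alpha_ke^{-\ell_k(v)}/d(v)$. Guess the index $k>i$ with the largest $\sum_v\gamma_k(v)$, and renumber it as $i+1$. Write $\gamma=\gamma_{i+1}$ and $w=\sum_v\gamma(v)>0$. Guess $N=\lceil w\rceil$, and put $\kappa=\hat L/N$. We will use the inequality
$$\min(-\ln(1-g),\,a)\le(1+a)g\qquad(0\le g\le1,\ a\ge0).\tag{6}$$
It holds because the minimum $y$ satisfies $g\ge1-e^{-y}\ge y/(1+y)$.

*Step 1: setting voters aside.* We compute a set $S\subseteq U$ with $|S|\le6KN/\varepsilon$. If $\varepsilon\kappa<1$, then $|U|\le\hat L<N/\varepsilon$, and we take $S=U$.

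Otherwise, apply Lemma 4.5 to $U$ and $T_1,\dots,T_i$, with the current rent bounds as budgets, weights $\alpha_k/2$, and $\alpha_0=e^{-\kappa}/2$. By (6), the fillings of the witness show that
$$F^*\le\sum_{v\in U}\Big(\ln2-\ln d(v)+(1+\kappa)\sum_{k>i}\gamma_k(v)\Big)\le3L^*+2\kappa KN\le5K\hat L.$$
So we obtain fillings $\tilde p$ with $F(\tilde p)\le6K\hat L$. Let $S$ contain the voters whose term in $F(\tilde p)$ is at least $\varepsilon\kappa$. All terms are nonnegative, so $|S|\le6KN/\varepsilon$. For $v\in U\setminus S$,
$$\sum_{k\le i}\alpha_ke^{-\ell_{T_k}(\tilde p^k,x^v)}\ge2e^{-\varepsilon\kappa}-e^{-\kappa}\ge e^{-\varepsilon\kappa}.$$
In the witness, merge $p^k$ with $\tilde p^k$ for each $k\le i$. By (T2), the rents obey the bounds for round $i+1$, and no $\ell_k(v)$ increases. We keep $d$ and $\gamma$ at their values from before the merge.

Whatever replaces component $i+1$, the new value of $d(v)$ for $v\in U\setminus S$ is at least both $(1-\gamma(v))d(v)$ and $e^{-\varepsilon\kappa}$. By (6), these voters increase the value of the witness by at most $(1+\varepsilon\kappa)w\le2\varepsilon\hat L\le4\varepsilon L^*$.

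*Step 2: the next template.* Let $V'=S\cup(V\setminus U)$. Guess a cast vote $x^\bullet$ that minimizes $\ell(p^{i+1},\cdot)$. Let $\nu$ put mass $\gamma(v)$ on $x^v$ for each $v\in V'$, and an extra mass $\varepsilon w$ on $x^\bullet$. Its total mass lies in $[\varepsilon w,2w]$.

Form a list from the votes of $S$, $N$ copies of $x^\circ$, and $N$ copies of $x^\bullet$. Its length is at most $8KN/\varepsilon$. Spread the mass of $V\setminus U$ and the extra mass evenly over the respective copies. Each entry then has mass at most $\min(1,w)\le2w/N$. Hence Lemma 4.3 applies to the normalization of $\nu$, with $c=16K/\varepsilon^2$. Guess the template $T_{i+1}$ that it provides, and let $p$ be the corresponding filling.

By (1), the sum $J=\sum_v\gamma(v)\ell_{i+1}(v)$ is at most the old value of the witness, so $J\le2L^*$. The extra mass contributes at most $\varepsilon J$ to $\nu[\ell(p^{i+1},\cdot)]$. Lemma 4.3 therefore gives
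$$\sum_{v\in V'}\gamma(v)\big(\ell_{T_{i+1}}(p,x^v)-\ell_{i+1}(v)\big)\le\varepsilon J+6\varepsilon\big((1+\varepsilon)J+2\big)\le28\varepsilon L^*.$$
Replace $p^{i+1}$ by $p$. By (1) with $z_k=\gamma_k(v)$, the left-hand side bounds the increase in value on $V'$. Together with Step 1, this establishes the invariant for $i+1$.

After round $K$, apply Lemma 4.5 to all voters and templates, with weights $\alpha_k$, with $\alpha_0=0$, and with the current rent bounds as budgets. The resulting fillings have rents at most $Mr_k$. By (T1), their mixture has loss at most $(1+5\varepsilon)(1+34K\varepsilon)L^*+\varepsilon=(1+O(K\varepsilon))L^*$. ∎

**Remark 4.1.** The theorem also holds for mixtures of Hamming noise models, i.e., IAMs with $p\in\{\lambda,1-\lambda\}^m$. The optimal $\lambda$ is the frequency of disagreement with the central vote, so (2) still holds. The rounding is symmetric, so it suffices to restrict $\Lambda$ to the sets $\{\lambda,1-\lambda\}$.

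### 4.2 Mixtures of Full IAMs

Let $\Delta^*$ be the least divergence of a mixture of $K$ full IAMs. We no longer use the constants of Section 4.1.

**Theorem 4.6.** *For every fixed $K$ and $\varepsilon>0$, there is a deterministic polynomial-time algorithm that, given an election, finds a mixture $D$ of $K$ full IAMs with $\Delta(D)\le(1+\varepsilon)\Delta^*+\varepsilon$.*

Intuitively, whenever our current mixture is not good enough, the forecasts along $K$ suitable votes point towards a near-optimal mixture. A constant number of such corrections suffices, so we can guess all of them.

Let $\varepsilon\le1/28$. Suppose we have a mixture $D_0$ of $K$ full IAMs and a number $G\ge\Delta(D_0)+1$. We will find a mixture of divergence at most $\Delta^*+6\varepsilon G$, and then iterate.

We first fix a decomposition $\mu=\sum_kw_kQ_k$, for the analysis only. Take an optimal mixture $D^*=\sum_k\alpha_kP_k$, and set $w_kQ_k=\mu\,\alpha_kP_k/D^*$. Then $\Delta^*=\mathrm{KL}(w\|\alpha)+\sum_kw_k\mathrm{KL}(Q_k\|P_k)$. By Proposition 3.1(b), this is at least $\sum_kw_k\mathrm{KL}(Q_k\|q^k)$, where $q^k=\langle Q_k\rangle$.

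If $(Z,X)$ has law $w_kQ_k(x)$, the last sum equals $\sum_jH(Z,X_j)-(m-1)H(Z)-H(Z,X)$. This is a signed sum of $O(K(m+n))$ terms $y\ln y$. Round the masses $w_kQ_k(x)$ up or down to multiples of $1/N$, preserving $\mu$, where $N$ is a multiple of $n$. Each $y$ changes by at most $n/N$. For a sufficiently large polynomial $N$, the rounded decomposition therefore satisfies
$$\sum_kw_k\mathrm{KL}(Q_k\|q^k)\le\Delta^*+\varepsilon\le G.\tag{7}$$
We guess the weights $w_k$ and discard those equal to zero.

#### 4.2.1 Reference Models

**Lemma 4.7.** *There are positive constants $\eta,M,c_1$ such that we can guess IAMs $r^k$ for which some IAMs $b^k$ satisfy*
$$\eta r^k\le b^k\le Mr^k,\qquad\sum_kw_k\mathrm{KL}(Q_k\|b^k)\le\Delta^*+3\varepsilon G,\qquad\sum_kw_k\|b^k-r^k\|_{r^k}^2\le c_1G.$$

*Proof.* Fix $k$, drop it from the notation, and let $\nu=wQ$. By Proposition 3.1(b,d) and (7), $\nu[\mathrm{hel}(u^\mu,q)]\le2+2G\le4G$. So we can guess a vote whose forecast $c$ under $\mu$ satisfies $w\,\mathrm{hel}(c,q)\le4G$. Let $d(x)=\mathrm{hel}(u^\mu(x),c)$. Then $\nu[d]\le16G$.

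Put $\pi(x)=G+(\ln(\mu(x)/D_0(x)))_+$. As $\mu[(\ln(D_0/\mu))_+]\le\mu[D_0/\mu]\le1$, we have $\mu[\pi]\le2G$. Choose a constant $\tau\in(0,1)$ with $17\tau+K\sqrt{17\tau}\le\varepsilon/K$. Split the support of $\mu$ into
$$B=\{x:\pi(x)\ge\tau(G/w+d(x))\}$$
and its complement $A$. Summing the defining inequalities, and using $\pi\ge G$, gives
$$\mu(B)\le2w/\tau,\qquad\mu_B[d]\le2G/\tau,\qquad\nu_A[\pi]\le17\tau G,\qquad\nu(A)\le17\tau.$$

We approximate $\langle\nu_A\rangle$ using the components $s^1,\dots,s^K$ of $D_0$. Partition $A$ into sets $A_l$ such that $P_{s^l}\ge D_0$ on $A_l$. Guess the numbers $a_l=\nu(A_l)$, which are multiples of $1/N$, and put $e=\sum_la_ls^l$. Subadditivity and Proposition 3.1(b) give
$$\mathrm{kl}(\langle\nu_A\rangle\|e)\le\sum_{l:a_l>0}a_l\,\mathrm{KL}(\nu_{A_l}/a_l\|s^l)\le\nu_A[\pi]+\sum_la_l\ln\frac1{a_l}\le\frac{\varepsilon G}K.\tag{8}$$
Here we used $\nu\le\mu$ and $a\ln(1/a)\le\sqrt a$.

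Write $\mu_B+\nu_A=\omega Q'$ for a distribution $Q'$, and let $q'=\langle Q'\rangle$. Then $\omega Q'\le\mu$ and $w\le\omega\le Mw$, where $M=3/\tau$. Define the IAMs
$$p=\frac{\langle\nu_B\rangle+e}{w},\qquad r=\frac{\langle\mu_B\rangle+e}{\omega}.$$
Our guesses determine $r$, and $p\le Mr$. By (8) and subadditivity, both $w\,\mathrm{kl}(q\|p)$ and $\omega\,\mathrm{kl}(q'\|r)$ are at most $\varepsilon G/K$. Convexity and Proposition 3.1(a,d) give
$$\omega\,\mathrm{hel}(q',c)\le\omega\,Q'[\mathrm{hel}(u^{Q'},c)]\le2+2\mu_B[d]+2\nu_A[d]\le(34+4/\tau)G.$$
The triangle inequality along $p,q,c,q',r$ now yields $w\,\mathrm{hel}(p,r)\le4(40+4/\tau)G$. Since $p\le Mr$, we have $\|p-r\|_r^2\le4M\,\mathrm{hel}(p,r)$. Hence $w\|p-r\|^2_r\le c_0G$ for a constant $c_0$.

By Proposition 3.1(b,c),
$$w\,\mathrm{KL}(Q\|p)\le w\,\mathrm{KL}(Q\|q)+\varepsilon G/K\le2G,\qquad w\,\mathrm{KL}(Q\|r)\le(4+c_0)G.$$
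Take $\eta=\varepsilon/(K(4+c_0))$ and $b=(1-\eta)p+\eta r$. Then $\eta r\le b\le Mr$ and $w\|b-r\|_r^2\le c_0G$. Since $-\ln$ is convex, $w\,\mathrm{KL}(Q\|b)\le w\,\mathrm{KL}(Q\|q)+2\varepsilon G/K$. Summing over $k$ and using (7) proves the lemma, with $c_1=Kc_0$. ∎

#### 4.2.2 Correcting a Mixture

Let $\mathcal P_k$ be the convex set of IAMs $p$ with $\eta r^k\le p\le Mr^k$. For IAMs $p^k\in\mathcal P_k$, define the potential
$$\Phi=\sum_kw_k\|p^k-b^k\|^2_{r^k}.$$

**Lemma 4.8.** *There is a constant $\theta>0$ with the following property. Suppose that $\Phi\le c_1G$ and that $D=\sum_kw_kP_{p^k}$ has $\Delta(D)>\Delta^*+6\varepsilon G$. Then, by guessing one vote per component, we can compute new IAMs in the sets $\mathcal P_k$ with potential at most $\Phi-\theta G$.*

*Proof.* By Proposition 3.1(c) and $p^k\ge\eta r^k$,
$$\sum_kw_k\mathrm{KL}(Q_k\|p^k)\le2\sum_kw_k\mathrm{KL}(Q_k\|b^k)+\Phi/\eta\le(4+c_1/\eta)G.$$
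In particular, $D$ is positive on all cast votes. Let $\gamma_k=w_kP_{p^k}/D$, and define the distributions
$$\tilde Q_k=(\gamma_k+\varepsilon/K)\,\mu/N_k,$$
where $N_k$ is the normalizing factor. The algorithm can compute them, and $\sum_kN_k\le1+\varepsilon$. Since $Q_k\le\mu/w_k$, we have $\sum_kw_k\mathrm{KL}(Q_k\|\tilde Q_k)\le\ln(2K^2/\varepsilon)$. So, for a constant $c_2$,
$$\sum_kw_k\big(\mathrm{KL}(Q_k\|p^k)+\mathrm{KL}(Q_k\|\tilde Q_k)\big)\le c_2G.\tag{9}$$

On the support of $Q_k$ we have $\mu/D\le N_k\tilde Q_k/(w_kP_{p^k})$. Take logarithms, sum against $w_kQ_k$, and add over $k$. As $\sum_kw_k\ln(N_k/w_k)\le\varepsilon$, we get
$$\Delta(D)\le\sum_kw_k\big(\mathrm{KL}(Q_k\|p^k)-\mathrm{KL}(Q_k\|\tilde Q_k)\big)+\varepsilon.$$
Our assumption on $\Delta(D)$ and Lemma 4.7 now imply
$$2\varepsilon G\le\sum_kw_k\big(\mathrm{KL}(Q_k\|p^k)-\mathrm{KL}(Q_k\|b^k)-\mathrm{KL}(Q_k\|\tilde Q_k)\big).\tag{10}$$

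We expand (10) using Proposition 3.1(a,b). Fix $k$, a vote $x$ in the support of $Q_k$, and an entry $i$. Let $u,\tilde u,p,b,r$ be the $i$-th entries of $u^{Q_k}(x),u^{\tilde Q_k}(x),p^k,b^k,r^k$. Their contributions to (10) and (9), respectively, are
$$\Gamma=u\ln(b/p)+p-b-\mathrm{kl}(u\|\tilde u),\qquad\Psi=\mathrm{kl}(u\|p)+\mathrm{kl}(u\|\tilde u).$$
For a constant $\Theta\ge16$, chosen below, define
$$g=g^k_i(x)=\begin{cases}\tilde u/p-1&\text{if }p>0\text{ and }\tilde u\le\Theta p,\\0&\text{otherwise.}\end{cases}$$
The algorithm can compute $g^k(x)$ from $x$ without knowing $Q_k$. We claim that
$$\Gamma\le(b-p)g+(\varepsilon/c_2)\Psi,\qquad rg^2\le(8\Theta/\eta)\Psi.\tag{11}$$

If $p=0$, then $b=u=0$, so $\Gamma\le0$ and (11) holds.

If $p>0$ and $\tilde u\le\Theta p$, then (3) gives $\Gamma\le\tilde u(b/p-1)+p-b=(b-p)g$. Moreover,
$$rg^2\le\frac{(\tilde u-p)^2}{\eta p}\le\frac{4\Theta}\eta\,\mathrm{hel}(\tilde u,p)\le\frac{8\Theta}\eta\,\Psi.$$

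Finally, let $\tilde u>\Theta p>0$. Then $g=0$ and $\Gamma\le(u+p)\ln(M/\eta)$. If $u\ge\sqrt\Theta\,p$, then $u+p\le2u$ and $\Psi\ge u(\ln\sqrt\Theta-1)$. Otherwise $u\le\tilde u/\sqrt\Theta$, so $u+p\le2\tilde u/\sqrt\Theta$ and $\Psi\ge\mathrm{hel}(u,\tilde u)\ge\tilde u/4$. In both cases, a sufficiently large constant $\Theta$ gives $\Gamma\le(\varepsilon/c_2)\Psi$. This proves (11).

Draw a vote from each $Q_k$, and let $g^k$ be the resulting vector. Put $c_3=8\Theta c_2/\eta$. By (9), (10) and (11),
$$\mathbb E\sum_kw_k\sum_i(b^k_i-p^k_i)g^k_i\ge\varepsilon G,\qquad\mathbb E\sum_kw_k\sum_ir^k_i(g^k_i)^2\le c_3G.$$
Let $s=\varepsilon/c_3$. Add $s\,r^k_ig^k_i$ to each $p^k_i$, and project the result onto $\mathcal P_k$ in the norm $\|\cdot\|_{r^k}$. This is a projection onto a segment for each candidate. It does not increase the distance to $b^k\in\mathcal P_k$. So the expected new potential is at most
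$$\Phi-2s\varepsilon G+s^2c_3G=\Phi-(\varepsilon^2/c_3)G.$$
Some choice of votes achieves this bound, and we take $\theta=\varepsilon^2/c_3$. ∎

*Proof of Theorem 4.6.* Start from $p^k=r^k$, where $\Phi\le c_1G$, and apply Lemma 4.8 repeatedly. The potential is nonnegative, so within $c_1/\theta$ steps some sequence of guesses reaches a mixture of divergence at most $\Delta^*+6\varepsilon G$. The number of steps is constant, so we can list all mixtures that arise in polynomial time. We keep the best one.

We round its weights and probabilities to $O(\log(2m))$ bits so that each retains at least a $1-\varepsilon/(2m+2)$ fraction of its value. This adds at most $\varepsilon$ to the divergence. We then use the rounded mixture as the next $D_0$.

Choose $G\le2(\Delta(D_0)+1)$ in each iteration, and let $a_i$ be one plus the divergence after $i$ iterations. Then $a_{i+1}\le\Delta^*+1+14\varepsilon a_i$. Starting from the uniform IAM gives $a_0\le m+1$. After $O(\log(m/\varepsilon))$ iterations, $a_i\le(1+28\varepsilon)(\Delta^*+1)+\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

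### 4.3 Why Approximation Is Needed

**Theorem 4.9.** *Fix an integer $a\ge0$, and either fix $t\ge2$ or let $t=m$. It is NP-hard to find a mixture $D$ of two $t$-parameter IAMs with $L(D)\le L^*+an$.*

As $L^*\le nm$ and $\Delta^*\le m$, neither of our guarantees can be achieved in time polynomial in $n$, $m$ and $1/\varepsilon$ unless P = NP.

*Proof.* Computing the least number of edges between two equal halves of a 3-regular graph is NP-hard [15]. Take such a graph on $n=2s$ vertices, with $s\ge4$. Its vertices are the voters. Each edge is a candidate approved by its two ends. Each voter also approves $R=30s^3$ private candidates.

Let $c(S)$ be the least total loss of a single $t$-parameter IAM on a voter set $S$, and let $c^*=\min_S(c(S)+c(V\setminus S))$.

We first show that the minimum requires $|S|=s$. Let $f(y)=y^2h(1/y)$ and $f(0)=0$. The private candidates alone give $c(S)\ge Rf(|S|)$. If $|S|=s$, use probability $1/s$ for the candidates approved within $S$, and $0$ for the rest. This gives
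$$c(S)\le Rf(s)+3s(2\ln s+1)\le Rf(s)+3s^2.\tag{12}$$
The derivative $f''(y)=2\ln\frac y{y-1}-\frac1{y-1}$ is nonnegative for $y\ge2$ and at least $1/(2y)$ for $y\ge3$. Also $f(1)=0$ and $f(3)>2f(2)$, so $f$ is convex on the nonnegative integers. An unequal split thus costs at least $2Rf(s)+R/(2s+2)$, which exceeds twice the bound in (12).

Now let $|S|=s$, with $b$ edges leaving $S$. Within $S$, there are $Rs+b$ candidates with one approval and $(3s-b)/2$ with two. The others have none. We use $2h(y)-h(2y)\ge2y\ln2$, which follows from the convexity of $y\ln y$.

If $t\ge3$, each approval score gets its own probability, so
$$c(S)=(Rs+b)\,s\,h(1/s)+\tfrac12(3s-b)\,s\,h(2/s).$$
The derivative in $b$ is at least $\ln2$.

Let $t=2$. Given two probabilities, each candidate takes the better one, and its loss is affine in its score. So we may assume that score one shares its probability with score zero or with score two. In the former case, the private candidates cost at least $2Rs^2h(1/(2s))\ge Rf(s)+Rs\ln2$, contradicting (12). Hence
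$$c(S)=sN\,h\big((R+3)/N\big),\qquad N=Rs+(3s+b)/2.$$
The derivative in $b$ is $-\frac s2\ln(1-(R+3)/N)\ge\frac12$.

In both cases, $c^*=\varphi(b^*)$, where $b^*$ is the minimum bisection size and $\varphi$ is an explicit function with slope at least $1$.

Finally, replace each candidate by $T=2(a+1)n$ copies, which multiplies each $c(S)$ by $T$. A mixture gives no vote a higher probability than its best component for that vote does, so $L^*\ge Tc^*$. Equal weights give $L^*\le Tc^*+n\ln2$. Thus $L(D)\le L^*+an$ implies $L(D)/T\in[c^*,c^*+1/2]$, which determines $b^*$. ∎

## 5 Summary

We extended polynomial-time learning of a single $t$-parameter IAM to an approximation scheme for mixtures with any fixed number of components, and showed that approximation is necessary unless P = NP. For full IAMs, the error can be made independent of the entropy of the election. The exponents of our algorithms grow very quickly with $K$ and $1/\varepsilon$, so they do not replace expectation maximization in practice. We leave open whether the guarantee of Theorem 4.6 can be achieved for every $t$.
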